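\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{$\quad\square$\medskip}

\title{Self-Erecting Snelson Tensegrities of Prescribed Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensegrity in Snelson's sense has isolated struts: no two of them share a node. We prove that any $N\geq5$ points in general position in space, together with at most three extra points inside their convex hull, are the nodes of a super stable tensegrity of this kind. The number three is best possible. The structure has fewer than $4(N+3)$ edges and is self-erecting: when its edges are suitable Hookean springs, smoothed near zero length and free to pass through one another, almost every damped motion converges to the prescribed shape or its mirror image. If self-erection is not required, $3N+o(N)$ edges suffice. Sufficiently dense samples of a closed surface need no extra nodes, provided they are in general position and of even size. In the plane we determine exactly which sets in general position admit isolated struts. In $\R^d$, $d\geq2$, we show that $\lfloor d/2\rfloor+1$ struts per node suffice for all large sets in general position, and that for some sets super stability requires this many.
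\end{abstract}

\section{Introduction}

The design of a deployable structure, like the design of a vehicle formation, usually starts from a shape. The positions of the nodes are set by the task, and the designer must find interconnections that hold them there. Tensegrities are attractive for both purposes because their stability comes from a balance of simple pairwise forces, tension in the cables and compression in the struts. One would like to know which shapes can be held in this way, how many edges are needed, and whether the forces will restore the shape after a large disturbance.

The structures of Snelson \cite{snelson} have one more property, and it is the one for which they are known. Their struts do not touch, so that compression is confined to separate rods floating in a network of cables. In the terminology of Skelton and de Oliveira \cite{skelton}, the \emph{class} of a tensegrity is the largest number of struts at a node, and Snelson's structures have class 1. In a vehicle network, class 1 means that at the desired shape each vehicle repels at most one partner and attracts all its other neighbors.

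The known existence theorems for a prescribed shape do not control the class. Connelly \cite{connelly} constructed super stable tensegrities on strictly convex polygons. Nabet and Leonard \cite{NL} treated planar shapes that need not be convex, using springs of positive rest length and a graph that is often close to complete, and proved local exponential stability. They proposed fewer edges, global stability and three dimensions as further goals. For points in general position in space, lateration gives a super stable framework with $4N-10$ edges \cite{ATY}, and Kelly and Micheletti \cite{KM} obtain universal rigidity with $3N-5$. When isolated struts are required, designers turn to computation, by mixed integer programming on a given set of candidate nodes \cite{EK,kanno} or by optimizing node positions to approximate a given mesh \cite{pietroni}. We know of no earlier theorem guaranteeing that such a design exists for a general shape.

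In this paper we prove one. Any $N\geq 5$ points in general position in space carry a super stable tensegrity of class 1 once at most three nodes are added inside their convex hull, and some sets need all three. The prescribed nodes are not moved. Without added nodes, class 2 is always attainable for $N\geq6$, and class 1 is attainable for every sufficiently dense sample of a closed surface that has even size and is in general position. For planar sets in general position we give a complete answer: the exceptions to class 1 are two explicit families and one type of six-point set. In dimension $d$, the worst-case class of a super stable tensegrity on a large set in general position is exactly $\lfloor d/2\rfloor+1$.

These tensegrities are also globally stable in a dynamical sense. We use the damped point masses and Hookean springs of \cite{NL}, with the force smoothed at very short lengths. As in that model, contact between edges is ignored. Our cables never push, and almost every motion converges to the desired shape, up to rigid motion and reflection. Earlier global results on formations include \cite{pais}, which combines one-dimensional tensegrities along fixed axes, and \cite{CBB}, where the limit has the right edge lengths but these need not determine the shape.

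Our approach is to grow the structure from a small seed. A new strut can be suspended from the part already built whenever it passes through the interior of the convex hull of that part, and a suitable order for the struts is found by working backwards. Building tensegrities by adding stress matrices is a known technique \cite{combining,GO}, and the persistence of super stability under perturbation is used in \cite{CGT}. Our treatment of flat equilibria is the rank deficiency argument of low-rank semidefinite optimization \cite{BM,journee}. What is new is a set of seeds and growth steps that control the struts, create no unwanted stable equilibria, and reach every shape covered by our theorems.

Section~\ref{sec:models} describes the static and dynamic models. Section~\ref{sec:stability} develops the criterion for global stability, the seeds and the growth steps. We prove the existence theorems and the matching obstructions in Section~\ref{sec:map}. In Section~\ref{sec:edges} we reduce the number of edges in space to $3N+o(N)$, keeping class 1 and super stability but no longer guaranteeing global convergence. Section~\ref{sec:final} contains final remarks.

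\section{Tensegrity Models with Isolated Struts}\label{sec:models}

\subsection{Stresses and class}

Throughout, $d\geq2$. A \emph{placement} of $N$ nodes is an $N\times d$ matrix $q$ with rows $q_i\in\R^d$. It \emph{spans} if it lies in no hyperplane, and it is in \emph{general position} if no $d+1$ nodes lie in a hyperplane. Two placements are \emph{congruent} if they differ by an isometry, possibly a reflection. We write $p$ for the desired placement and $P$ for its set of points. A \emph{dependency} of $p$ is a vector $g\in\R^N$ with $g^T\one=0$ and $g^Tp=0$.

A set of $d+2$ points in general position has one dependency up to scale, and it has no zero entry. The positive and negative entries divide the points into a \emph{Radon partition} $(B,B')$. The simplices $\conv B$ and $\conv B'$ meet in one point, which is in the relative interior of both.

Given stresses $\omega_{ij}$ on the edges of a graph, and $\omega_{ij}=0$ for other pairs, the \emph{stress matrix} $\Omega$ has off-diagonal entries $-\omega_{ij}$ and zero row sums. A \emph{tensegrity on $P$} is a graph on $P$ without isolated vertices, with a nonzero stress on each edge, such that $\Omega p=0$. An edge is a \emph{cable} if its stress is positive and a \emph{strut} otherwise. The \emph{class} is the largest number of struts at one node. A node may be a junction of cables only.

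The graph is \emph{infinitesimally rigid} at $p$ if the only velocities $\xi_i$ with $\langle p_i-p_j,\xi_i-\xi_j\rangle=0$ on all edges are those of rigid motions. A tensegrity on a spanning set is \emph{super stable} if $\Omega$ is positive semi-definite of rank $N-d-1$ and no nonzero quadratic form on $\R^d$ vanishes on all edge directions. The last condition follows from infinitesimal rigidity, since such a form with symmetric matrix $C$ would give the nontrivial velocities $\xi_i=Cp_i$. By Connelly's theorem \cite{connelly}, any placement of a super stable tensegrity that lengthens no cable and shortens no strut is congruent to $p$.

Two consequences of equilibrium will supply our obstructions to class 1.

\begin{lem}\label{necessary}
In any tensegrity, every vertex of $\conv P$ is the end of a strut. In a tensegrity of class 1, every strut meets the convex hull of the other $N-2$ nodes.
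\end{lem}
\pf The cables at a vertex of the hull pull into an open half-space, so they cannot balance by themselves. Now let $uv$ be the only strut at $u$ and at $v$. Equilibrium at $u$ puts a weighted mean of its cable neighbors on the ray from $u$ through $v$. Equilibrium at $v$ puts a weighted mean of its cable neighbors on the ray from $v$ through $u$. The segment between these two means meets the strut. \done

\subsection{Spring model and self-erection}

A \emph{spring network} is a connected graph in which each edge $e=ij$ has a stiffness $k_e>0$, a rest length $l_e\geq0$ and a cutoff $\delta_e>0$. With $r_e=\|q_i-q_j\|$, the force of the edge on node $i$ is $\omega_e(r_e)(q_j-q_i)$, where
\begin{equation}\label{force}
\omega_e(r)=k_e\bigl(1-l_e\theta_e(r)\bigr),\qquad
\theta_e(r)=\begin{cases}1/r & \text{if } r\geq\delta_e,\\ (2\delta_e-r)/\delta_e^2 & \text{if } r\leq\delta_e.\end{cases}
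\end{equation}
For $r\geq\delta_e$ the tension is $k_e(r-l_e)$, which is the law used in \cite{NL}. That law is discontinuous where two nodes coincide, and the cutoff removes the discontinuity. All our results hold with the cutoffs smaller than any positive number fixed in advance. The function $\omega_e$ is constant if $l_e=0$ and strictly increasing otherwise. If $l_e<\delta_e/2$ it is positive, so that the edge never pushes.

The potential
\[
V(q)=\sum_e\int_0^{r_e}r\,\omega_e(r)\,dr
\]
is semialgebraic and $C^2$, with bounded Hessian. Each term is a convex function of $r_e^2$. Let $\Omega(q)$ be the stress matrix of the stresses $\omega_e(r_e)$. Then $\nabla V(q)=\Omega(q)q$ and
\begin{equation}\label{hessian}
\nabla^2V(q)[\xi,\xi]=\tr\bigl(\xi^T\Omega(q)\xi\bigr)+\sum_{e=ij}\frac{\omega_e'(r_e)}{r_e}\langle q_i-q_j,\xi_i-\xi_j\rangle^2,
\end{equation}
where a term with $r_e=0$ is read as zero. Since $0\leq r\theta_e(r)\leq1$, we also have
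\begin{equation}\label{growth}
\|\nabla V(q)-Lq\|\leq 2\sum_e k_el_e,
\end{equation}
where $L$ is the graph Laplacian with weights $k_e$. With unit masses and damping $\nu>0$, the equations of motion are
\begin{equation}\label{eom}
\ddot q=-\nu\dot q-\nabla V(q).
\end{equation}
We call $q$ a \emph{second-order equilibrium} if $\nabla V(q)=0$ and $\nabla^2V(q)\succeq0$. Every local minimum of $V$ is one.

\begin{defn}
A tensegrity on $P$ is \emph{self-erecting} if it is infinitesimally rigid and super stable, and its stresses are produced at $p$ by a spring network on the same graph such that
\begin{enumerate}
\item every edge has $l_e>0$ and $\delta_e<r_e(p)$, and every cable has $l_e<\delta_e/2$;
\item every second-order equilibrium is congruent to $p$.
\end{enumerate}
\end{defn}

\section{Stability Analysis}\label{sec:stability}

We first give a criterion for self-erection that survives perturbation, and show that self-erection implies almost global convergence. We then describe the small structures from which our constructions start and the steps by which they grow.

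\subsection{A criterion for global stability}

\begin{lem}\label{convex}
In any spring network:
\begin{enumerate}
\item[(a)] If a second-order equilibrium $q$ does not span, then $\Omega(q)\succeq0$.
\item[(b)] If $p$ and $q$ are equilibria with $\Omega(p)\succeq0$ and $\Omega(q)\succeq0$, then $r_e(p)=r_e(q)$ whenever $l_e>0$. In particular $\Omega(p)=\Omega(q)$.
\end{enumerate}
\end{lem}
\pf For (a), take all $\xi_i$ normal to a hyperplane containing $q$. The last sum in (\ref{hessian}) then vanishes. For (b), the equilibrium equations give
\[
\sum_e\bigl(\omega_e(r_e(q))-\omega_e(r_e(p))\bigr)\bigl(r_e(q)^2-r_e(p)^2\bigr)=-\tr\bigl(p^T\Omega(q)p\bigr)-\tr\bigl(q^T\Omega(p)q\bigr)\leq0 .
\]
Each term on the left is nonnegative, and it is positive if $l_e>0$ and the two lengths differ. \done

We call a spring network \emph{certified} if, at every second-order equilibrium $q$, the matrix $\Omega(q)$ is positive semi-definite and has rank at least $N-d-1$. The network of a self-erecting tensegrity is certified. To compare networks, we fix a cutoff for each pair of nodes and use the parameters $(k_e,k_el_e)$, with the value $(0,0)$ for an absent edge. The potential is linear in these parameters.

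\begin{lem}\label{open}
Every spring network sufficiently close to a certified one is certified.
\end{lem}
\pf Let a sequence of networks converge to a certified one, and let $q^n$ be a second-order equilibrium of the $n$th, with centroid at the origin. By (\ref{growth}) and connectivity, the $q^n$ are bounded. A subsequence converges to a second-order equilibrium of the limit network. Along it, the stress matrix at $q^n$ eventually has at least $N-d-1$ positive eigenvalues. If $q^n$ spans, the matrix also has $d+1$ zero eigenvalues, so it is positive semi-definite. If not, Lemma~\ref{convex}(a) gives the same conclusion. Hence there is no sequence of counterexamples. \done

\begin{lem}\label{criterion}
Suppose that the stresses of an infinitesimally rigid, super stable tensegrity are produced by a certified network on the same graph, with $\delta_e<r_e(p)$ on all edges and $0\leq l_e<\delta_e/2$ on cables. Then the tensegrity is self-erecting.
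\end{lem}
\pf Struts necessarily have $l_e>0$. Give each cable of zero rest length a small positive one, and adjust $k_e$ to keep its stress at $p$. By Lemma~\ref{open} the network remains certified. If $q$ is a second-order equilibrium, Lemma~\ref{convex}(b) shows that $q$ has the same edge lengths as $p$ and that $\Omega(p)q=0$. The kernel of $\Omega(p)$ is spanned by $\one$ and the columns of $p$, so $q_i=Mp_i+b$ for some matrix $M$ and vector $b$. The form $M^TM-I$ vanishes on all edge directions, and so $M$ is orthogonal. \done

\begin{thm}\label{dynamics}
For a self-erecting tensegrity and any $\nu>0$, the solution of (\ref{eom}) from almost every initial position and velocity converges to rest at a placement congruent to $p$. The set of these rest states is locally exponentially stable.
\end{thm}
\pf The total energy does not increase, $V$ is coercive modulo translations, and the velocity of the centroid decays exponentially. Every solution is therefore bounded. For a $C^2$ semialgebraic potential, every bounded solution of (\ref{eom}) converges to a rest state \cite[Sections 4 and 5]{BBJ}.

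The eigenvalues of the linearization at a rest state solve $\lambda^2+\nu\lambda+\mu=0$, where $\mu$ runs over the eigenvalues of $\nabla^2V$. If the placement is not congruent to $p$, some $\mu$ is negative and some $\lambda$ is positive. We now use the standard argument for avoidance of saddles \cite{lee}. The time-one map is a $C^1$ diffeomorphism. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such rest state has a neighborhood for which the points whose forward orbits stay in it lie in a disc of positive codimension. Countably many of these neighborhoods cover all such rest states. A solution converging to one of them starts in an iterated preimage of one of countably many discs, hence in a set of measure zero.

At $p$, both parts of (\ref{hessian}) are nonnegative. By infinitesimal rigidity, the kernel of the Hessian consists exactly of the velocities of rigid motions. All eigenvalues $\lambda$ transverse to the manifold of congruent rest states thus have negative real part, which gives exponential stability. \done

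\subsection{Seeds and growth}

\begin{lem}\label{seed}
Let the points of a placement $p^0$ be divided into groups in one of the following ways.
\begin{enumerate}
\item[(A)] There are $d+2$ points in general position, and the groups form their Radon partition.
\item[(B)] Here $d=3$, and the groups are the endpoint pairs of three non-coplanar segments whose relative interiors share a point.
\item[(C)] Here $d=3$, and the groups are the endpoint pairs of the four segments obtained by prolonging each side of a non-planar quadrilateral at both ends.
\end{enumerate}
Then every placement in some neighborhood of $p^0$ carries a self-erecting tensegrity on the complete graph, whose struts are exactly the pairs within a group.
\end{lem}
\pf The proof is given in Appendix~\ref{app:seed}.\medskip

We call these structures \emph{seeds}. The stresses of type (A) are the atoms of \cite{GO}. The next lemma says that an existing structure can bear the forces of a sufficiently light attachment.

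\begin{lem}\label{glue}
Let $P$ carry an infinitesimally rigid, super stable tensegrity with stresses $\omega_e$. Add a set $U$ of new nodes, and new edges that each have an end in $U$, so that the enlarged graph is infinitesimally rigid. Suppose that nonzero stresses $\sigma_e$ on the new edges are in equilibrium at every node of $U$, and that the $U\times U$ block $A$ of their stress matrix is positive definite. Then there are numbers $\tau_e$ such that, for all small $\epsilon>0$, the stresses $\omega_e+\epsilon\tau_e$ on old edges and $\epsilon\sigma_e$ on new edges form a super stable tensegrity. The old edges keep their types.
\end{lem}
\pf The forces of the new edges have zero sum and zero moment, and they balance on $U$. The load they put on $P$ is therefore orthogonal to all rigid motions. By infinitesimal rigidity, it is balanced by some stresses $\tau_e$ on the old edges.

Delete from the total stress matrix the rows and columns of $d+1$ affinely independent old nodes. What remains has the form
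\begin{equation}\label{block}
\begin{pmatrix}\Omega_0+o(1)&O(\epsilon)\\ O(\epsilon)&\epsilon\,(A+o(1))\end{pmatrix}\qquad(\epsilon\to0),
\end{equation}
where $\Omega_0$ is the corresponding submatrix of the old stress matrix. It is positive definite, because an affine function vanishing on the deleted nodes is zero. Taking a Schur complement shows that (\ref{block}) is positive definite for small $\epsilon$. By interlacing, all but at most $d+1$ eigenvalues of the total stress matrix are positive. By equilibrium, the other $d+1$ are zero. \done

For two kinds of attachment, self-erection is preserved as well.

\begin{lem}\label{moves}
Let $P$ carry a self-erecting tensegrity, let $K=\conv P$, and let $U$ be a set of new points with $P\cup U$ in general position. In each of the following cases, $P\cup U$ carries a self-erecting tensegrity consisting of the old edges, with their types unchanged, and the new edges listed.
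\begin{enumerate}
\item[(I)] The set $U$ is a single point $u=\sum_j\alpha_jp_j$, an affine combination of $d+1$ old nodes with at most $d-1$ negative coefficients. It is joined to $p_j$ by a cable if $\alpha_j>0$ and by a strut if $\alpha_j<0$.
\item[(II)] We have $2\leq|U|\leq d$, and $\conv U$ meets the interior of $K$. All pairs in $U$ are struts, and each $u\in U$ has at most $d+1$ cables to $P$. If $|U|=2$ and $u\notin K$, it has $d$.
\end{enumerate}
\end{lem}
\pf The proof is given in Appendix~\ref{app:moves}.\medskip

We use step (I) mainly in two ways. First, a point inside $K$ lies in a simplex of old nodes, so it can be \emph{hung} on $d+1$ cables with no strut. Second, suppose $P$ contains a Radon partition $(B,B')$ with $|B|\leq d-1$. Then any new point can be \emph{attached to $B$}, meaning that its struts, if any, end in $B$. To see this, write the point as an affine combination of $B\cup B'$, and add the multiple of the dependency that makes the smallest coefficient on $B'$ zero.

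\section{Mapping Shape to Tensegrity of Low Class}\label{sec:map}

\subsection{Ordering the struts}

Let $m=\lfloor d/2\rfloor+1$, so that $m=2$ in the plane and in space. Part (a) of the next lemma is classical. For $d=2$ it is Klein's observation that any five points in general position include a convex quadrilateral \cite{ES}.

\begin{lem}\label{radon}
(a) Any $d+3$ points in general position contain a Radon partition $(B,B')$ with $|B|=m$.

(b) If $(B,B')$ is a Radon partition and $K\supseteq B'$ is a convex set with nonempty interior, then $\conv B$ meets the interior of $K$.
\end{lem}
\pf (a) The dependencies form a plane, and a nonzero dependency has at most one zero entry. As a dependency rotates in this plane, its number of positive entries changes by one at a time. In particular, some $g$ without zero entries has fewer than $(d+3)/2$ positive entries, hence at most $m$. Then $-g$ has more than $m$. Between them is a dependency with one zero entry and exactly $m$ positive entries.

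(b) Let $o$ be the common point of the two simplices, and let $z$ be interior to $K$. Write $z-o=b+b'$, with $b$ parallel to $\conv B$ and $b'$ parallel to $\conv B'$. For small $t>0$, the point
\[
o+tb=tz+(1-t)\Bigl(o-\frac{t}{1-t}\,b'\Bigr)
\]
lies in $\conv B$ and in the interior of $K$. \done

To \emph{peel} a set of at least $d+3$ points is to remove a set $B$ given by part (a). Suppose we peel a set several times and then build a self-erecting tensegrity that includes the remaining points and none of the removed ones. By part (b), the removed sets can then be \emph{restored} by step (II) in reverse order, because each partner $B'$ is present when $B$ returns. Restoring a set adds no strut at an old node.

\subsection{Shapes in space}

\begin{thm}\label{space}
Let $P$ be a set of $N\geq5$ points in general position in $\R^3$. One can add at most three points in the interior of $\conv P$ so that the resulting $n$ points are in general position and carry a self-erecting tensegrity of class 1 with fewer than $4n$ edges. For every odd $N\geq5$, there is a set $P$ in general position for which fewer than three added interior points allow no tensegrity of class 1 at all.
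\end{thm}

By general position, two edges of this tensegrity meet only at a common node. Its struts are therefore pairwise disjoint segments.\medskip

\pf If $\conv P$ has at least five vertices, peel its vertex set until a set $Q$ of five or six points remains. If it has four vertices, let $Q$ consist of these and one more point of $P$. We first build a structure of class 1 on $Q$ and two or three points interior to $\conv Q$.

\emph{Five points.} Choose $u,v\in Q$ whose open segment contains a point $o$ interior to $\conv Q$. If $Q$ is in convex position, take the two-point part of its Radon partition. Otherwise take the interior point and any other. Call the remaining points $t_1,t_2,t_3$. For $i=1,2$, put a new point $x_i$ slightly beyond $o$ on the ray from $t_i$. The segments $uv$, $t_1x_1$, $t_2x_2$ are of type (B). Move $x_1,x_2$ slightly into general position with $P$, and apply Lemma~\ref{seed}. Choose $x_3$ in general position inside the hull of this seed, and add the strut $t_3x_3$ by step (II).

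\emph{Six points.} Now $\conv Q$ is a simplicial polytope with six vertices, and there are two combinatorial types. One is the octahedron. In the other, two vertices are adjacent to all others and the remaining four form a path. In both types we can label the vertices $t,t',s_1,\ldots,s_4$ so that $s_1s_3$ and $s_2s_4$ are interior diagonals, and $s_1,\ldots,s_4$ occur in this cyclic order among the neighbors of $t$ and among those of $t'$.

The vertex figure at $t$ is a convex polygon in which the images of the two diagonals cross. Thus a ray from $t$ crosses both open diagonals. Put a new point $x$ on this ray slightly beyond the second crossing, and define $x'$ from $t'$ in the same way. The two rays cannot cross $s_1s_3$ at the same point, for then $t,t',s_2,s_4$ would be coplanar. Likewise they cross $s_2s_4$ at different points. The diagonals are skew, so the four crossings form a non-planar quadrilateral. Hence $s_1s_3$, $tx$, $s_2s_4$, $t'x'$ are of type (C). Move $x,x'$ slightly into general position with $P$, and apply Lemma~\ref{seed}.

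In either case we have eight nodes and at most $28$ edges. Restore the peeled pairs. Their points are vertices of $\conv P$, so they lie outside the current hull and each pair costs seven edges. Then hang each remaining point on four cables. The total is at most $28+4(n-8)<4n$ edges.

For the last assertion, let $P$ consist of the points $(a_i,a_i^2,a_i^3)$ with $a_1<\cdots<a_N$. The cubics $(a-a_1)(a-a_j)^2$ and $(a_N-a)(a-a_j)^2$ show that the first and last points are joined to all others by edges of the hull. By Lemma~\ref{necessary}, in a tensegrity of class 1 every point of $P$ has exactly one strut, and no edge of the hull is a strut. The first and last points therefore need one added node each. The other $N-2$ points are odd in number and cannot all be paired with one another, so one of them needs a third. \done

If no nodes may be added, the struts can still be isolated at all but a few nodes.

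\begin{thm}\label{classtwo}
Every set of $N\geq6$ points in general position in $\R^3$ carries a self-erecting tensegrity of class at most 2, with at most $4N-10$ edges, in which at most six nodes have two struts.
\end{thm}
\pf Define $Q$ as before, except that we take two further points when the hull has four vertices. If $|Q|=5$, then $Q$ is in convex position, and its seed of type (A) has one isolated strut and one triangle of struts. If $|Q|=6$, Lemma~\ref{radon}(a) gives such a seed on five of its points, and we attach the sixth to the two ends of the isolated strut. Restore the peeled pairs and hang the remaining points. The seed has ten edges, and the later steps cost at most four edges per node. \done

\subsection{Samples of surfaces and solids}

\begin{thm}\label{surface}
Let $D\subset\R^3$ be a nonempty bounded open set. There is an $\eta>0$ with the following property. Let $P$ be a finite set of even size in general position, lying within $\eta$ of $D$ and containing a point within $\eta$ of each point of $\partial D$. Then $P$ carries a self-erecting tensegrity in which every node is the end of exactly one strut.
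\end{thm}
\pf Put the origin in $D$, so that every ray from it meets $\partial D$. Six points of $\partial D$, one on each coordinate half-axis, are of type (B). Hence there are constants $\rho,R>0$ such that, for all small $\eta$, the set $P$ lies in the ball of radius $R$ about the origin and contains a seed whose hull includes the ball of radius $\rho$. Choose $0<\phi<\pi/2$ with $R\sin\phi<\rho$. Call $x,y\in P$ \emph{opposite} if one of them is zero or the angle between $x$ and $-y$ is at most $\phi$. The segment between opposite points passes within $R\sin\phi$ of the origin, so step (II) can add it as a strut.

Take a path of finite length on the unit sphere that joins two antipodal points and passes within $\phi/4$ of every direction. Divide it into an odd number $s\geq3$ of arcs shorter than $\phi/4$, with endpoints $\gamma_0,\ldots,\gamma_s=-\gamma_0$. The vectors $w_j=(-1)^j\gamma_j$ may be indexed modulo $s$. Each $w_{j+1}$ is within $\phi/4$ of $-w_j$, and every direction is within $\phi/2$ of some $w_j$.

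For each $j$, fix four points of $\partial D$ with directions within $\phi/8$ of $w_j$, all distinct from one another and from the six points above. For small $\eta$, approximating them gives disjoint four-point sets $C_j\subset P$, avoiding the seed, with directions within $\phi/4$ of $w_j$. Every point of $C_j$ is opposite to every point of $C_{j+1}$, and every point of $P$ is opposite to all points of some $C_j$.

Peel the points outside the seed and the $C_j$ until at most five remain. Their number is even, hence at most four. Pair them with distinct opposite points in the sets $C_j$, using $z_j$ points of $C_j$, and put
\[
x_j=2-\frac12\sum_{i=0}^{s-1}(-1)^iz_{j+1+i}.
\]
Since $\sum_jz_j\in\{0,2,4\}$, each $x_j$ is a nonnegative integer. Since $s$ is odd, $x_{j-1}+x_j=4-z_j$. All unused points of the sets $C_j$ can thus be paired, with $x_j$ pairs between $C_j$ and $C_{j+1}$. Add all these opposite pairs to the seed, and then restore the peeled pairs. \done

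\subsection{Shapes in the plane}

In the plane, struts are allowed to cross, and the class counts only shared nodes.

\begin{thm}\label{plane}
A set $P$ of $N\geq4$ points in general position in $\R^2$ carries a self-erecting tensegrity of class 1 unless one of the following holds.
\begin{enumerate}
\item[(i)] $N$ is odd and $P$ is in convex position.
\item[(ii)] The hull is a triangle, and deleting some vertex of it leaves a set in convex position.
\item[(iii)] $N=6$, the hull is a triangle, and deleting any vertex of it leaves a set with a triangular hull.
\end{enumerate}
In these cases $P$ carries no tensegrity of class 1, stable or not, but it carries a self-erecting one of class 2.
\end{thm}
\pf \emph{Constructions.} Let the hull have $h$ vertices. If $h$ is even, the diagonals joining opposite vertices cross pairwise. Use two of them as a seed of type (A), and add the others by step (II). If $h\geq5$ is odd and there is an interior point $x$, then $x$ lies in a triangle of hull vertices. Let $v$ be another hull vertex, build as before on the remaining $h-1$ vertices, and add the strut $vx$. In both cases, hang the points that are left.

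Now let the hull be a triangle $abc$. Suppose two of its vertices, say $a,b$, and two interior points form a convex quadrilateral that contains a further point $z$ of $P$. Use the quadrilateral as a seed, add the strut $cz$, and hang the rest.

\emph{The remaining sets are exceptional.} Suppose that the hull is $abc$ and that all such quadrilaterals are empty. This property passes to subsets containing $a,b,c$. If $\conv(P\setminus\{c\})$ has vertices $a,x_1,\ldots,x_k,b$ in order, with $k\geq2$, then it is covered by the quadrilaterals $ax_ix_{i+1}b$, and (ii) holds. So if (ii) fails, deleting $a$, $b$ or $c$ leaves a triangular hull $a'bc$, $ab'c$ or $abc'$, respectively, and $N\geq5$. The points $a',b',c'$ are distinct. For example, if $a'=c'$, another interior point would lie inside both $a'bc$ and $aba'$. Thus $N\geq6$, and $N=6$ is case (iii).

To exclude $N\geq7$, color each pair $xy$ of interior points by the hull vertex that the line $xy$ separates from the other two. This is the unique hull vertex whose deletion from $\{a,b,c,x,y\}$ leaves a convex quadrilateral. No pair containing $a'$ has color $a$, and likewise for $b'$ and $c'$. Hence $a'b'$, $b'c'$, $c'a'$ have colors $c,a,b$. By the previous paragraph, every six-point subset containing $a,b,c$ is of type (ii) or (iii). It follows that the pairs among any three interior points have either one color or three different colors.

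Let $z$ be a fourth interior point. By symmetry we may assume that $a'z$ has color $c$. Then $b'z$ has color $c$ too. If $c'z$ has color $b$, the triple $a',c',z$ uses exactly two colors. If it has color $a$, the triple $b',c',z$ does. Both are impossible.

\emph{Obstructions.} In case (i), Lemma~\ref{necessary} would give a perfect matching of an odd set. For the other cases, note that in class 1 a vertex $c$ of a triangular hull cannot have its strut end at a vertex $x$ of $\conv(P\setminus\{c\})$. For $x=a$ or $b$ this is immediate from Lemma~\ref{necessary}. Otherwise the ray from $c$ through $x$ goes on to meet $ab$, and the lemma would put $x$ between two points of $\conv(P\setminus\{c,x\})$. This settles (ii).

In case (iii), the same observation shows that the struts are $ab'$, $bc'$, $ca'$, after relabeling. We may take $abc$ counterclockwise. The edges from $a$ to the inner nodes exert on them a total force
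\[
F_a=s(b'-a)-t(a'-a)-t'(c'-a),\qquad s>0,\quad t,t'\geq0,
\]
with zero moment about $a$. Since $a'$ and $c'$ lie inside $ab'c$, we have $F_a\neq0$ and $\det(b'-a,F_a)\leq0$. Equilibrium at $a$ makes $F_a$ a nonnegative combination of $b-a$ and $c-a$. It is therefore a nonnegative combination of $b-a$ and $b'-a$. The centroid $o$ of $a'b'c'$ lies inside $ab'c$, so $\det(F_a,o-a)>0$. The same holds at $b$ and $c$. The forces on the inner triangle then have nonzero total moment about $o$, contrary to equilibrium.

\emph{Class 2.} In case (i), build on $N-1$ vertices. Add the last by step (I), with cables to its two neighbors and a strut to any other vertex. In cases (ii) and (iii), take the three hull vertices and one interior point as a seed of type (A), and hang the rest. \done

\subsection{Example}

The five-node shape in \cite[Section 2.3]{NL} is a convex pentagon, so no choice of edges gives it isolated struts. The final shape in the simulations of \cite{NL} has nodes
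\[
(-0.4,0),\quad(-0.9,-1),\quad(1.1,-1),\quad(1.1,1),\quad(-0.9,1),
\]
which form a square with one interior point. We take the square as the seed and hang node 1 from nodes 2, 3 and 5. The stress matrix is
\[
\Omega=gg^T+\epsilon\,\tilde g\tilde g^T,\qquad g=(0,1,-1,1,-1)^T,\quad \tilde g=(4,-1,-1,0,-2)^T .
\]
For $0<\epsilon<1/2$ this is a super stable tensegrity whose only struts are the diagonals of the square. For small $\epsilon$ it is self-erecting.

\subsection{Higher dimensions}

\begin{thm}\label{alld}
Let $d\geq2$. Every sufficiently large finite set in general position in $\R^d$ carries a self-erecting tensegrity of class at most $m=\lfloor d/2\rfloor+1$. For every $N\geq d+2$, some set of $N$ points in general position carries no super stable tensegrity of smaller class.
\end{thm}
\pf For the upper bound we may assume $d\geq3$, by Theorem~\ref{plane}. Then $m\leq d-1$. By Lemma~\ref{radon}(a) and double counting, there are at least $\binom{N}{d+2}/(d+3)$ Radon partitions $(B,B')$ with $|B|=m$. Some $B'$ therefore has at least $c_dN^m$ partners $B$, where $c_d>0$ depends only on $d$. A set of bounded size meets only $O(N^{m-1})$ of them. For large $N$ we can thus choose pairwise disjoint partners $B_0,\ldots,B_{d+2}$.

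Peel the points outside $B'$ and the $B_i$ until at most $d+2$ remain. Take $(B_0,B')$ as a seed and add $B_1,\ldots,B_{d+2}$ by step (II). Attach the remaining points to different sets $B_i$ with $i\geq1$, and restore the peeled sets. A node of $B'$ has $d+1-m\leq m$ struts, and every other node has at most $m$.

For the lower bound, let $\gamma(t)=(1,t,\ldots,t^d)$ and $t_1<\cdots<t_N$, and consider the vectors
\[
(-1)^{d+1}\gamma(t_1),\ \gamma(t_2),\ \ldots,\ \gamma(t_N).
\]
Some linear functional is positive on all of them. It corresponds to the polynomial $1$ if $d$ is odd, and to $t-(t_1+t_2)/2$ if $d$ is even. Scaling the vectors so that this functional equals one gives $N$ points in general position in an affine space of dimension $d$.

A super stable tensegrity on these points has $\Omega_{11}>0$. The first row of $\Omega$ thus gives a relation $\sum_ic_i\gamma(t_i)=0$ in which $c_1$ has sign $(-1)^{d+1}$. For $i>1$, the coefficient $c_i$ is positive exactly when $1i$ is a strut. The nonzero $c_i$ change sign at least $d+1$ times, since otherwise a polynomial $f$ of degree at most $d$ would have $\sum_ic_if(t_i)>0$. For either parity of $d$, at least $m$ of $c_2,\ldots,c_N$ are therefore positive. \done

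\section{Reducing the Number of Edges}\label{sec:edges}

An infinitesimally rigid tensegrity on $n$ nodes in space has at least $3n-5$ edges, because its rigidity matrix has rank $3n-6$ and its stress is a relation among the rows. We show that this bound can be reached asymptotically with isolated struts. The saving comes from adding struts in chains, with consecutive struts sharing a cable.

\begin{thm}\label{sparse}
To every set of $N\geq5$ points in general position in $\R^3$ one can add at most three points interior to its hull, preserving general position, so that the result carries an infinitesimally rigid, super stable tensegrity of class 1 with at most $3N+o(N)$ edges. The error term depends only on $N$.
\end{thm}
\pf Fix $k\geq2$. Order the points and color each increasing quadruple by its orientation. By Ramsey's theorem, there is an $n_k\geq2k+5$ such that any $n_k$ points include $2k+3$ whose quadruples all have the same orientation. By Cramer's rule, the dependency of any five of these has alternating signs. In particular, they are in convex position.

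Let $T$ consist of the first, middle and last of these points. Of the others, call those before the middle $u_1,\ldots,u_k$ and those after it $v_1,\ldots,v_k$. Every segment $u_iv_j$ crosses the relative interior of the triangle $T$. Some affine function $f$ therefore vanishes on $T$, is positive on the $u_i$, and is negative on the $v_i$. Remove the batch of $2k$ points $u_i,v_i$, and repeat until fewer than $n_k$ points remain. Apply Theorem~\ref{space} to the remainder. Its proof lets us take the added points in general position with the whole set. We restore the batches in reverse order, using Lemma~\ref{glue}.

The struts of a batch are the segments $u_iv_i$. The shared cables are $u_1u_2$, $v_2v_3$, $u_3u_4$, and so on. There are $k-1$ of them, and each node has at most one. Let $z$ be a node of the batch, and let $z^*$ be the other end of its strut. Since the strut crosses $T$,
\[
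z^*-z=\sum_{t\in T}\lambda_t(t-z),\qquad\lambda_t>0 .
\]
If $z$ has no shared cable, these three cables balance a strut stress of $-1$. If it has a shared cable $zz'$, write $z'-z=\sum_{t\in T}\mu_t(t-z)$. Some $\mu_t$ is positive, by convex position. Let $\kappa$ be the least ratio $\lambda_t/\mu_t$ with $\mu_t>0$. Then
\[
z^*-z=\kappa(z'-z)+\sum_{t\in T}(\lambda_t-\kappa\mu_t)(t-z).
\]
One coefficient in the sum is zero, and by general position the other two are positive. So $z$ is again balanced by three cables. Now scale the stresses belonging to each successive strut by a positive factor, so that the two values assigned to each shared cable agree.

Let $A$ be the block of the resulting stress matrix on the batch, and let $F$ be the diagonal matrix of the values of $f$ on the batch. Equilibrium and $f|_T=0$ give $AF\one=0$. Struts join nodes where $f$ has opposite signs, and shared cables join nodes where it has the same sign. Hence $FAF$ is the Laplacian of a connected graph with positive weights. It follows that $A\succeq0$, with kernel spanned by $F\one$. Finally, superpose the stresses of step (II) for the pair $u_1,v_1$, as given in Appendix~\ref{app:moves}. They use at most eight further cables, and their block is positive definite on this pair. The total block is then positive definite.

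To check infinitesimal rigidity, hold the old nodes fixed. The nodes $u_1,v_1$ each have at least three cables to old nodes, so they are fixed. For each later strut, one end has a shared cable to the preceding strut and two cables to $T$. The other end has the strut and at least two cables to $T$. By general position, both ends are fixed in turn.

A batch of $2k$ nodes costs at most $k+6k-(k-1)+8=6k+9$ edges. The total is at most
\[
\Bigl(3+\frac{9}{2k}\Bigr)N+4(n_k+3),
\]
and $k$ is arbitrary. \done

\section{Final Remarks}\label{sec:final}

Requiring isolated struts places little restriction on the shape of a tensegrity. For five or more prescribed nodes in general position in space, the price is at most three interior nodes. The requirement is compatible with a linear number of edges and with convergence from almost every initial state.

The construction has limitations. Each attachment is taken to be much lighter than the structure that carries it, and we give no bound on the resulting ratio of stiffnesses or on the rate of convergence. The global statement uses cables of small rest length and ignores contact, so it addresses neither the tangling of real cables nor collisions between vehicles. Super stability and infinitesimal rigidity do not depend on the choice of springs.

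Three questions remain open. We do not know whether class 1 can always be achieved with exactly $3n-5$ edges once a bounded number of nodes is added. We do not know whether $3N+o(N)$ edges are compatible with both class 1 and self-erection. Finally, a spatial counterpart of Theorem~\ref{plane} would describe exactly the shapes that need no added nodes.

\appendix
\section{APPENDIX}\label{app:seed}

This appendix proves Lemma~\ref{seed}. Here and in Appendix~\ref{app:moves}, we realize a stress $\omega$ on an edge of length $r$ by a \emph{standard spring}. It has $(k,l)=(\omega,0)$ for a cable and $(k,l)=(1,(1-\omega)r)$ for a strut, with a fixed cutoff smaller than $r$.

\paragraph{The initial stress.} For each two groups whose hulls meet, form the dependency $g=\beta-\beta'$, where $\beta$ and $\beta'$ are the barycentric coordinate vectors of the common point in the two groups. Let $\Omega^0=\sum_g gg^T$. Its off-diagonal entries are positive within a group, negative between groups that meet, and zero otherwise.

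The vectors $g$ span a space of dimension one in case (A) and two in case (B). In case (C), number the segments modulo four and write $g_a=\beta_a^+-\beta_{a+1}^-$, where $\beta_a^\pm$ represent the two corners on segment $a$. These corners are distinct, so $\beta_a^+$ and $\beta_a^-$ are independent, and so are the four $g_a$. In every case $\Omega^0\succeq0$ has rank $N-d-1$.

\paragraph{Its network is certified.} Realize $\Omega^0$ at $p^0$ by standard springs, and let $q$ be a second-order equilibrium. We claim that $\Omega(q)=\Omega^0$. If $q$ does not span, this follows from Lemma~\ref{convex}. Suppose that $q$ spans. The cable stresses are constant, so
\[
\Omega(q)=\Omega^0+\sum_aS_a,
\]
where $S_a$ is symmetric, is supported on group $a$, and has zero row sums.

Add the equilibrium equations over the nodes of one group. The terms $S_a$ drop out. In case (A) we get $g^Tq=0$. In case (B), each of the three points $\beta^Tq$ is the midpoint of the other two, so again $g^Tq=0$ for every $g$. In case (C), the four vectors $g_a^Tq$ have a common value $w$. The equations on segment $a$ then read
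\[
(\beta_a^+-\beta_a^-)\,w+S_aq=0 .
\]
If $w\neq0$, this makes every segment of $q$ parallel to $w$. Consecutive segments contain points that differ by $w$, so all four lie on one line. As $q$ spans, we conclude that $w=0$.

In all cases $\Omega^0q=0$. Thus $q$ is an affine image of $p^0$, and the affine map is invertible because $q$ spans. Each group is therefore affinely independent in $q$. Now $S_aq=0$ and $S_a\one=0$ force $S_a=0$, which proves the claim.

\paragraph{Perturbation.} In cases (A) and (B), put $\Omega^1=\Omega^0$. In case (C), put
\[
\Omega^1=\Omega^0+\epsilon\sum_a\bigl(g_ag_{a+1}^T+g_{a+1}g_a^T\bigr).
\]
The block between the opposite segments $a$ and $a+2$ is $-\epsilon\beta_a^+(\beta_{a+2}^-)^T-\epsilon\beta_a^-(\beta_{a+2}^+)^T$, whose entries are negative. For small $\epsilon>0$, the matrix $\Omega^1$ is still positive semi-definite of rank $N-d-1$. In all three cases, every pair within a group is now a strut and every other pair is a cable.

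For $p$ near $p^0$, let $\Pi$ be the orthogonal projection onto the dependencies of $p$, and set $\Omega=\Pi\Omega^1\Pi$. This matrix is in equilibrium at $p$ and tends to $\Omega^1$ as $p\to p^0$. It is positive semi-definite, and for $p$ close to $p^0$ it has the rank and signs of $\Omega^1$. Choose first $\epsilon$ and then the neighborhood of $p^0$ small enough. The standard springs for $\Omega$ then form a certified network, by Lemma~\ref{open}. The complete graph on a spanning set is infinitesimally rigid, and Lemma~\ref{criterion} completes the proof. $\quad\square$

\section{APPENDIX}\label{app:moves}

This appendix proves Lemma~\ref{moves}. We write $p$ for the desired placement of the old nodes and $z^0$ for that of the new nodes.

\paragraph{The new stresses.} In step (I), give the edge to $p_j$ the stress $\alpha_j$, which is nonzero by general position. The new node is in equilibrium, and its block is $A=1$.

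In step (II), choose a point $o=\sum_{u\in U}\beta_uu$ in the interior of $K$, with all $\beta_u>0$ and $\sum_u\beta_u=1$. For each $u$, choose
\[
y_u=o+t_u(u-o)\in K,\qquad0<t_u<1,
\]
on no hyperplane spanned by old nodes. This is possible because $u$ lies on no such hyperplane. Then $y_u$ is a convex combination of $d+1$ old nodes with positive coefficients. If $|U|=2$ and $u\notin K$, take instead the point where the segment from $o$ to $u$ leaves $K$. It is in the relative interior of a facet with $d$ vertices, because the line through the two new nodes misses the affine hull of any $d-1$ old nodes.

Join $u$ to these old nodes by cables whose stresses are $a_u=\beta_u/(1-t_u)$ times the coefficients of $y_u$. Give the strut $uv$ the stress $-\beta_u\beta_v$. The cables exert on $u$ the force $a_u(y_u-u)=\beta_u(o-u)$, and the struts exert the opposite force. The block on $U$ is
\[
A=\diag(a_u-\beta_u)+\beta\beta^T,
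\]
which is positive definite.

In both steps, each new node has at least $d$ edges to old nodes, so the enlarged graph is infinitesimally rigid by general position. Lemma~\ref{glue} therefore applies. Realize the new stresses by standard springs, and let $W(q,z)$ be their potential, with old nodes at $q$ and new nodes at $z$.

\paragraph{The attachment with the old nodes fixed.} We claim that $z^0$ is the only second-order equilibrium of $W(p,\cdot)$. Let $z$ be one, and let $A(z)$ be the $U\times U$ block of the stress matrix of $W$ at $(p,z)$.

In step (II), let $[\one,z]$ denote the matrix $z$ with a column of ones added, and let $y$ have rows $y_u$. The equilibrium equations give
\[
A(z)[\one,z]=\diag(a_u)[\one,y]=A[\one,z^0].
\]
The right side has rank $|U|$, so $A(z)$ is invertible. Since $|U|\leq d$, some hyperplane contains all the $y_u$. The first equality shows that it contains all the new nodes too.

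In step (I), let $a>0$ be the sum of the cable stresses, and let $y$ be the mean of the cable anchors weighted by these stresses. The scalar $A(z)$ satisfies
\[
A(z)\,(1,z)=a\,(1,y)+\sum_{j:\,\alpha_j<0}\omega_{uj}\,(1,p_j),
\]
with the strut stresses evaluated at $z$. The point $y$ and the strut anchors are affinely independent, so $A(z)\neq0$. There are at most $d$ of these points, and any hyperplane through them contains $z$.

In both steps, all new struts lie in one hyperplane. Displace the new nodes normally to it. The last sum in (\ref{hessian}) vanishes, since $\omega_e'=0$ on the new cables. Hence $A(z)\succeq0$. By convexity in the squared lengths, every critical point $z$ of $W(p,\cdot)$ and every $z'$ satisfy
\[
W(p,z')-W(p,z)\geq\frac12\sum_e\omega_e(r_e(z))\bigl(r_e(z')^2-r_e(z)^2\bigr)=\frac12\tr\bigl((z'-z)^TA(z)(z'-z)\bigr).
\]
Apply this at $z$ with $z'=z^0$, and at $z^0$ with $z'=z$, and add. Since $A(z)+A$ is positive definite, we get $z=z^0$.

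\paragraph{The whole network.} Let $V$ be the old potential, and let $\tau_e$ be given by Lemma~\ref{glue}. The stresses of that lemma are produced by
\[
V_\epsilon(q,z)=V(q)+\frac{\epsilon}{2}\sum_{e\text{ old}}\tau_er_e^2+\epsilon W(q,z).
\]
For small $\epsilon>0$ this is the potential of a spring network. On an old edge, $k_e$ changes by $\epsilon\tau_e$ while $k_el_e$ is unchanged, so the old cables still have $l_e<\delta_e/2$. By Lemma~\ref{criterion}, it remains to show that this network is certified for all small $\epsilon$.

If not, there are $\epsilon_n\to0$ and second-order equilibria $(q^n,z^n)$ of $V_{\epsilon_n}$ that violate the defining condition. Translate so that $q^n$ has centroid zero. Every new node has an edge to an old node, so the $U\times U$ block of the Laplacian of the new stiffnesses is positive definite. Then $\nabla_zW=0$ and the estimate (\ref{growth}) give $\|z^n\|\leq C(1+\|q^n\|)$, with $C$ independent of $n$. The equations at the old nodes give
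\[
\|Lq^n\|\leq C+C\epsilon_n(1+\|q^n\|),
\]
after enlarging $C$. The sequence is therefore bounded, and we may assume that it converges to some $(q,z)$.

Passing to the limit in the gradient and in the two diagonal blocks of the Hessian, we find that $q$ is a second-order equilibrium of $V$ and that $z$ is a second-order equilibrium of $W(q,\cdot)$. The old tensegrity is self-erecting, so after an isometry $q=p$. By the claim above, $z=z^0$.

The stress matrix at $(q^n,z^n)$ thus has a principal submatrix of the form (\ref{block}), which is positive definite for large $n$. The placement spans for large $n$, so the remaining $d+1$ eigenvalues of the stress matrix are zero. The stress matrix is therefore positive semi-definite and has the required rank, contrary to the choice of $(q^n,z^n)$. $\quad\square$

\end{document}
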